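# The exact worst-case rate of the cross-validated Lasso under least-squares assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In practice the Lasso penalty is chosen by $K$-fold cross-validation and the model is then refitted on the whole sample. Xu, Hong and Fisher (2016) argued that assumptions like those made for OLS suffice for $\mathcal L_2$-consistency of the cross-validated Lasso. We determine what such assumptions deliver for the refitted estimator. Let $s$ be the sparsity and let $\lambda_*$ bound the score, so that the ideally tuned Lasso has squared error $O(s\lambda_*^2)$. Under second moments and a non-degeneracy condition, the worst-case squared error of the cross-validated Lasso is of exact order $\lambda_*^2\sqrt{ns}$. Consistency throughout the class is therefore equivalent to $ns\lambda_*^4\to0$. The upper bound needs no light tails, upper eigenvalue bound or smooth errors, and allows arbitrarily small candidate penalties. Adding the observed overfitting to the cross-validation criterion restores the rate $s\lambda_*^2$. The main tool is a generalization inequality in which a residual vector replaces the VC dimension.

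## 1. Introduction

Economic data sets often combine many candidate regressors with heavy tails, heteroskedasticity and skewed errors. OLS remains consistent under these features when the dimension is small. It is natural to ask whether the standard high-dimensional procedure is equally robust.

Consider the model $Y=X\beta+u$, with $n$ observations, $p$ regressors and at most $s$ non-zero coefficients. The Lasso (Tibshirani, 1996) is
$$
b_\lambda\in\operatorname*{argmin}_b\ \frac1n\|Y-Xb\|_2^2+2\lambda\|b\|_1. \tag{1}
$$
If $\lambda_*$ bounds the score $\|X^Tu\|_\infty/n$, the penalty $2\lambda_*$ gives squared error $O(s\lambda_*^2)$ under a restricted eigenvalue condition (Bickel et al., 2009). Since $\lambda_*$ is unknown, researchers select $\lambda$ by cross-validation and then solve (1) on all the data. We call the result the CV-Lasso.

Xu, Hong and Fisher (2016), henceforth XHF, bound the distance between the Lasso and an unpenalized estimator in terms of overfitting. Their Theorems 3 and 4 conclude that the Lasso is $\mathcal L_2$-consistent if $p/n\to0$, or if $(\ln p)/n\to0$ and a restricted eigenvalue condition holds. They give no rate and do not treat the refit separately. Chetverikov, Liao and Chernozhukov (2021) obtain nearly optimal rates for the refit, but require smooth errors, upper and lower eigenvalue bounds, and restrictions on the size of the regressors.

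In this paper we find the rate of the CV-Lasso without those restrictions.

* When $p$ is at most a small multiple of $n$, its squared error is $O_P(p/n)$ for every number of folds, including leave-one-out (Theorem 2).
* For general $p$, fixed $K$ and a geometric grid, its squared error is $O_P(\lambda_*^2\sqrt{ns})$ (Theorem 3). This order is attained by an asymptotically uncorrelated and standardized design with bounded errors (Theorem 4). These two theorems are our main result.
* A correction for overfitting, which needs no additional fits, gives the rate $s\lambda_*^2$ under the same assumptions (Theorem 5).

In the familiar case $\lambda_*\asymp\sqrt{(\ln p)/n}$, the worst-case squared error is thus $\sqrt{s/n}\,\ln p$ rather than $(s/n)\ln p$.

Section 2 relates overfitting to the generalization error. Section 3 states the rates and compares them with earlier work. Section 4 describes the worst-case data generating process (DGP), and Section 5 concludes. Appendix 1 gives the proofs and Appendix 2 the algorithm.

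## 2. Overfitting and the generalization error

### 2.1 Cross-validation and overfitting

For a set $T$ of observations, let $\langle z,w\rangle_T=|T|^{-1}\sum_{i\in T}z_iw_i$, with norm $\|\cdot\|_T$, and let $\mathcal R_T(b)=\|Y-Xb\|_T^2$. Split the sample into $K\ge2$ folds of size $m=n/K$ and put $n_t=n-m$. The subscripts $n$, $(k)$ and $(-k)$ denote the full sample, fold $k$ and its complement, the $k$th training set. We write $\operatorname{avg}_k$ for $K^{-1}\sum_k$.

Let $b_\lambda^k$ minimize $\mathcal R_{(-k)}(b)+2\lambda\|b\|_1$. If a minimizer is not unique, we take one with at most $d=\min(n,p)$ non-zero entries, chosen measurably from the data being fitted. Such a minimizer always exists. We write $b_{OLS}=b_0$.

**Definition 1.** The cross-validation error, the training error and the **overfitting** are
$$
CV(\lambda)=\operatorname{avg}_k\mathcal R_{(k)}(b^k_\lambda),\qquad
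TE(\lambda)=\operatorname{avg}_k\mathcal R_{(-k)}(b^k_\lambda),\qquad
\Omega(\lambda)=CV(\lambda)-TE(\lambda).
$$
Given a finite candidate set $\Lambda\subset[0,\infty)$, the **CV-Lasso** is $b_{CV}=b_{\hat\lambda}$, where $\hat\lambda$ minimizes $CV$ over $\Lambda$. The **corrected CV-Lasso** is $b_{CCV}=b_{\tilde\lambda}$, where $\tilde\lambda$ minimizes $CV+\Omega$ over $\Lambda$.

The idea of XHF that overfitting controls distances between estimators has a deterministic form.

**Lemma 1.** *For every data set and every $\lambda\ge0$,*
$$
\sum_{k=1}^K\|X(b_\lambda-b_\lambda^k)\|_n^2\le\Omega(\lambda), \tag{2}
$$
$$
\Big(1-\frac1K\Big)\|X(b_\lambda-b_{OLS})\|_n^2\le CV(\lambda)-\mathcal R_n(b_{OLS}). \tag{3}
$$

In particular, $\Omega(\lambda)\ge0$.

### 2.2 From in-sample fit to out-of-sample fit

Let $\Sigma=\mathbb E\,xx^T$ and $\|v\|_\Sigma^2=v^T\Sigma v$. Under exogeneity, the generalization error of $b$ exceeds that of $\beta$ by $\|b-\beta\|_\Sigma^2$. Lemma 1 concerns only in-sample norms. The VC inequality cannot convert them when $p>n$, and the usual restricted eigenvalue argument does not apply to small penalties.

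We use the following non-degeneracy condition, for some $\sigma>0$ and $a\in(0,1]$:
$$
\mathrm P\big(|x^Tv|\ge a\|v\|_\Sigma,\ |u|\ge a\sigma\big)\ge a\qquad\text{for all }v\in\mathbb R^p. \tag{4}
$$

**Theorem 1.** *Let $(x_i,u_i)$ be i.i.d. and satisfy (4). For every $D\ge1$ there is $\epsilon=\epsilon(a,D)\in(0,1)$ such that, with probability at least $1-\epsilon^{-1}e^{-\epsilon n}$,*
$$
\epsilon\|v\|_\Sigma\le\|Xv\|_n+\frac{\|X^T\theta\|_\infty}{n\sigma}\,\|v\|_1 \tag{5}
$$
*simultaneously for all $v\in\mathbb R^p$ and all $\theta\in\mathbb R^n$ with $\|\theta\|_n\le D\sigma$ and $\|\theta-u\|_n\le\epsilon\sigma$.*

The dimension does not appear, and $\theta$ may depend on the data in any way. The Lasso residual satisfies $\|X^T\theta\|_\infty/n\le\lambda$. So if the Lasso leaves most of the noise unfitted, its own penalty measures the complexity of the design, however small that penalty is.

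## 3. Consistency and convergence rate of the CV-Lasso

### Assumptions and the score bound

* **A1** The observations are i.i.d., $y=x^T\beta+u$ and $\mathbb E(xu)=0$. The support $S$ of $\beta$ has at most $s$ elements, with $1\le s\le d$.
* **A2** The smallest eigenvalue of $\Sigma$ is at least $\rho>0$.
* **A3** $\mathbb Eu^2\le\sigma^2$ and $\mathbb E[u^2(x^Tv)^2]\le\sigma^2\|v\|_\Sigma^2$ for all $v$.
* **A4** Condition (4) holds.

A1 does not require a linear conditional mean. A2 gives $\|v\|_2^2\le\|v\|^2_\Sigma/\rho$, so every upper bound below is also an $\mathcal L_2$ bound. A3 bounds the middle matrix in the heteroskedasticity-robust variance of OLS.

By the Paley–Zygmund inequality, A4 holds if $\mathbb E|x^Tv|^q\le C\|v\|_\Sigma^q$ for some $q>2$ and $\mathrm P(|u|\ge c\sigma\mid x)\ge c$. The first requirement is a moment-ratio bound of the kind XHF impose on the loss. The second excludes vanishing noise.

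In Theorems 2, 3 and 5, $\alpha\in(0,1)$ is arbitrary, and the constants $c,C>0$ depend only on $a$ and $\alpha$.

**Theorem 2.** *Assume A1–A4, $0\in\Lambda$ and $p\le cn$. For any $K$ and any size of $\Lambda$, with probability at least $1-\alpha$,*
$$
\|b_{CV}-b_{OLS}\|_\Sigma^2+\|b_{CV}-\beta\|_\Sigma^2\le C\sigma^2p/n.
$$

For general $p$, let $\lambda_*>0$ be any number such that
$$
\max_k\max_j|\langle X_j,u\rangle_{(-k)}|\le\lambda_* \tag{6}
$$
with probability at least $1-\alpha$. The researcher need not know $\lambda_*$. We require only that $\Lambda$ be non-random and meet $[2\lambda_*,4\lambda_*]$. With $N=|\Lambda|$, define
$$
r^2=\frac{s\lambda_*^2}{\rho}+\frac{\sigma^2K(N+\ln K)}{n},\qquad
\Delta=r^2+\lambda_*r\sqrt{d/\rho}.
$$

**Theorem 3.** *Assume A1–A4, let $\lambda_*$ and $\Lambda$ be as above, and suppose $r^2\le c\sigma^2$. With probability at least $1-2\alpha$:*

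1. *the training fits satisfy $\operatorname{avg}_k\|b^k_{\hat\lambda}-\beta\|_\Sigma^2\le Cr^2$;*
2. *if also $\Delta\le c\sigma^2$, the refitted estimator satisfies $\|b_{CV}-\beta\|_\Sigma^2\le C\Delta$.*

The second bound is much larger than the first. The next theorem shows that refitting can really cost this much.

**Theorem 4.** *Fix $K\ge2$ and $q\ge4$. There are $\omega,c,C>0$, depending only on $K$ and $q$, with the following property. Let the sequences $s\ge1$ and $\lambda_*$ satisfy*
$$
\omega\sqrt{(\ln n)/n}\le\lambda_*\le(ns)^{-1/4}. \tag{7}
$$
*For all large $n$ there is a DGP with $p\asymp(n^3/s)^{q/4}$ such that:*

* *A1–A4 hold with $\rho=\sigma=1$ and $a=1/10$;*
* *$\Sigma$ is diagonal with entries $1+o(1)$, and $\mathbb E|x^Tv|^q\le C\|v\|_2^q$ for all $v$;*
* *$|u|\le1$, $\mathbb E(u\mid x)=0$, and (6) holds with probability tending to one.*

*For every non-random $\Lambda$ that has at most $n$ elements and meets $[t,2t]$ for each $t\in[1/n,1]$,*
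$$
\mathrm P\big(\|b_{CV}-\beta\|_2^2\ge c\lambda_*^2\sqrt{ns}\big)\to1.
$$

In both corollaries below, $K$ is fixed and $\Lambda=\{2^{-j}:0\le j\le\log_2n\}$.

**Corollary 1.** *Let $s\le n/(\omega^4\ln^2n)$ and $\lambda_*\ge\omega\sqrt{(\ln n)/n}$. Consider all sequences of DGPs that satisfy A1–A4 with $\rho=\sigma=1$ and $a=1/10$, and satisfy (6) with probability tending to one. The CV-Lasso is $\mathcal L_2$-consistent for all of them if and only if*
$$
ns\lambda_*^4\to0.
$$
*In that case its squared error is $O_P(\lambda_*^2\sqrt{ns})$ for each of them, and this order is attained.*

The loss arises because cross-validation can select a penalty at which the training fits overfit heavily and yet predict well. Charging for $\Omega$ removes the loss.

**Theorem 5.** *Under the assumptions of Theorem 3, with no condition on $\Delta$, we have $\|b_{CCV}-\beta\|_\Sigma^2\le Cr^2$ with probability at least $1-2\alpha$.*

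**Corollary 2.** *Let $s,a,\rho,\sigma$ be fixed. Assume A1–A4 and $\max_j\mathbb E|x_ju|^q=O(1)$ for some $q\ge4$. The CV-Lasso is $\mathcal L_2$-consistent if $p=o(n^{3q/4-1})$, and the corrected CV-Lasso is $\mathcal L_2$-consistent if $p=o(n^{q-1})$. There are such DGPs with $p\asymp n^{3q/4}$ for which the CV-Lasso is inconsistent.*

### Relation to earlier work

Theorem 2 supplies a rate for the $n\ge p$ conclusion of XHF, uniformly in $K$. For $p>n$, the first part of Theorem 3 does the same for the training fits. It is a hold-out bound of the type studied by Lecué and Mitchell (2012).

The conclusion of XHF does not extend to the refit. Take $s=1$ and $\lambda_*=n^{-1/4}$ in Theorem 4. Then $(\ln p)/n\to0$, and the usual restricted eigenvalue condition holds by (5) with $\theta=u$, yet $b_{CV}$ is inconsistent.

The closest work is Chetverikov et al. (2021), whose conditions we quote from the January 2019 preprint. The error must be a smooth increasing function of a Gaussian variable, and the eigenvalues of $\Sigma$ must be bounded on both sides. They also require $sn^{6/q}M_n^6\ln^4p\le Cn^{1-c}$, where $M_n^q=\mathbb E\|x\|_\infty^q$. With only $q$ moments, $M_n$ can be of order $p^{1/q}$, which limits $p$ to below $n^{q/6-1}$. Corollary 2 reaches $n^{3q/4-1}$ and shows that the coefficient $3/4$ is best possible.

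Their squared error under Gaussian noise is $s\ln p\,\ln(pn)/n$. In their narrower setting this is faster than the bound of Theorem 3, and Theorem 4 shows that it cannot hold under A1–A4. Our proof of (2) borrows their use of the two-point inequality to compare the refit with the training fits.

Homrighausen and McDonald (2017) prove risk consistency for restricted candidate sets. Chatterjee and Jafarov (2015) analyse a modified two-fold procedure and ask for results on the versions used in practice. Miolane and Montanari (2021) and Zhu and Jiang (2026) study Gaussian designs with $p$ proportional to $n$. The quantity $\Omega$ is, up to scale, the $V$-fold penalty of Arlot (2008), which builds on Burman (1989). Our corrected criterion is a form of Arlot's overpenalization.

Condition (4) is a joint version of the small-ball condition of Koltchinskii and Mendelson (2015). Lecué and Mendelson (2017) derive restricted eigenvalue bounds from that condition and about $\ln p$ moments. They use spiked designs as counterexamples, as we do. The encoding in the proof of Theorem 1 was suggested by the injectivity of the outmap of a unique sink orientation (Szabó and Welzl, 2001). Section 4 uses the known equivalence between $\mathcal L_1$-penalized observation dummies and Huber's loss (Gannaz, 2007; She and Owen, 2011).

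## 4. A worst-case DGP

We now construct the DGP of Theorem 4. For a small constant $\gamma\in(0,1/4)$, put
$$
\ell=\lambda_*/3,\qquad A=\gamma^{-1/2}(n^3/s)^{1/4},\qquad \eta=n\ell/A,\qquad
\kappa=1+\frac1{2K},\qquad c_0=\frac19\sqrt{\frac2\pi}.
$$
The regressors form three blocks:

* a signal block $S$ of size $s$;
* a block $B$ of size $p_1=\lceil(c_0n/(\kappa A))^2\rceil$;
* a spike block $M$ of size $p_2=\lceil A^q\rceil$.

Set $\beta_j=\ell$ on $S$ and $\beta_j=0$ elsewhere.

For each observation, draw independently a type $t_i$ uniform on $\{0,1,2\}$, a vector $g_i\sim N(0,I_p)$, an index $J_i$ uniform on $M$, and a variable $W_i$ with $\mathrm P(W_i=1/2)=2/3$ and $\mathrm P(W_i=-1)=1/3$. Let $\zeta_i=p_1^{-1/2}\sum_{j\in B}g_{ij}$. The type determines a spike height and the error:

| Type $t_i$ | Spike height $A_i$ | Error $u_i$ |
|---|---|---|
| 0 | $0$ | $\operatorname{sign}(\zeta_i)W_i$ |
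| 1 | $A$ | $\eta\operatorname{sign}(\zeta_i)W_i$ |
| 2 | $\gamma A/4$ | $\eta\operatorname{sign}(\zeta_i)W_i$ |

Let $G_{ij}=\sqrt3\,g_{ij}\mathbf 1\{t_i=0\}$ for $j\in S$, and $G_{ij}=g_{ij}$ otherwise. The regressors are
$$
x_{ij}=G_{ij}+A_i\mathbf 1\{j=J_i\}.
$$

A spike acts as a dummy for its observation, so the Lasso clips that residual at little out-of-sample cost. Cross-validation accepts the clipping of type 1 residuals because a lower penalty reduces the shrinkage of the signal. Type 2 observations prevent the penalty from falling much further.

Clipping a skewed error makes it correlated with the irrelevant block $B$. This correlation is just below the penalty with $n_t$ observations and just above it with $n$ observations. Hence the refit incurs a bias that cross-validation does not detect.

## 5. Conclusion

Under assumptions close to those made for OLS, the CV-Lasso matches the OLS rate when $p/n$ is small. In high dimensions its worst-case squared error is $\lambda_*^2\sqrt{ns}$, which exceeds the ideally tuned rate by the factor $\sqrt{n/s}$. The whole loss comes from refitting, and it disappears when overfitting enters the selection criterion.

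Two questions remain open. Our lower bound uses errors whose conditional distribution depends on the regressors, and we do not know the worst-case rate for independent errors. Also, although Corollary 1 is exact in terms of $\lambda_*$, Corollary 2 leaves a factor $n$ in the critical dimension.

## Appendix 1

Write $\delta_\lambda=b_\lambda-\beta$, $\delta_\lambda^k=b_\lambda^k-\beta$ and $Q(\lambda)=\operatorname{avg}_k\|X\delta_\lambda^k\|_{(k)}^2$. Then
$$
CV(\lambda)-\|u\|_n^2=Q(\lambda)-2\operatorname{avg}_k\langle u,X\delta_\lambda^k\rangle_{(k)}. \tag{8}
$$
A vector $b$ with residual $\theta=Y-Xb$ solves the Lasso on $T$ if and only if $\langle X_j,\theta\rangle_T\in\lambda\,\partial|b_j|$ for all $j$. We call these the KKT conditions. All solutions have the same residual on $T$.

***Proof.* Lemma 1.** Drop the subscript $\lambda$ and put $v_k=b^k-b$. Let $F$ and $F_k$ be the penalized objectives on the full sample and on training set $k$. The KKT conditions give the two-point inequality $F(b^k)-F(b)\ge\|Xv_k\|_n^2$. Also $F_k(b)-F_k(b^k)\ge0$.

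Add these inequalities and sum over $k$. Since $\sum_kF_k=KF$ and $F-F_k=(\mathcal R_{(k)}-\mathcal R_{(-k)})/K$, we obtain (2).

For (3), let $\theta=Y-Xb$. Monotonicity of the subdifferential gives $\langle\theta-Xv_k,Xv_k\rangle_{(-k)}\ge\langle\theta,Xv_k\rangle_n$. Since $K\langle\cdot,\cdot\rangle_n=\langle\cdot,\cdot\rangle_{(k)}+(K-1)\langle\cdot,\cdot\rangle_{(-k)}$, it follows that
$$
\langle\theta,Xv_k\rangle_{(k)}\le\langle\theta,Xv_k\rangle_n-(K-1)\|Xv_k\|^2_{(-k)}.
$$
The normal equations give $\langle\theta,Xv_k\rangle_n=\langle X(b_{OLS}-b),Xv_k\rangle_n$. Hence
$$
\mathcal R_{(k)}(b^k)-\mathcal R_{(k)}(b)\ge K\|Xv_k\|_n^2-2\langle\theta,Xv_k\rangle_n\ge-\frac1K\|X(b-b_{OLS})\|_n^2.
$$
Average over $k$ and use $\mathcal R_n(b)=\mathcal R_n(b_{OLS})+\|X(b-b_{OLS})\|_n^2$. ∎

***Proof.* Theorem 1.** Rescale so that $\sigma=1$. If the conclusion fails, the sample has a *witness* $(\theta,v)$, meaning that $\|v\|_\Sigma=1$ and
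$$
\|\theta\|_n\le D,\quad\|\theta-u\|_n\le\epsilon,\quad\|Xv\|_n\le\epsilon,\quad L\|v\|_1\le\epsilon,\qquad\text{where }L=\|X^T\theta\|_\infty/n.
$$

*Step 1: a second sample.* Call $(x,u)$ a *hit* for $v$ if $|u|\ge a$ and $\operatorname{sign}(u)x^Tv\ge a$. By (4), after replacing $v$ by $-v$ if necessary, a hit has probability at least $a/2$. By Chernoff's bound, an independent sample of size $n\ge16/a$ contains at least $an/4$ hits with probability at least $1/2$.

Pool the two samples. Let $\mathcal T$ be the family of $n$-subsets $T$ of the $2n$ observations that have a witness with at least $an/4$ hits outside $T$. By exchangeability, the failure probability is at most $2\,\mathbb E|\mathcal T|/\binom{2n}n$. We bound $|\mathcal T|$ for any fixed pooled sample.

*Step 2: encoding.* For each $T\in\mathcal T$ fix such a witness $(\theta_T,v_T)$, with level $L_T$. Put $U=\{i:|u_i|\ge a\}$ and $\varsigma_i=\operatorname{sign}(u_i)$. Define
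$$
\Gamma(T)=(T\setminus U)\ \cup\ \{i\in T\cap U:\varsigma_i\theta_{T,i}>0\}\ \cup\ \{i\in U\setminus T:\varsigma_ix_i^Tv_T\ge a\}.
$$
Each element of $T\setminus\Gamma(T)$ has $|\theta_{T,i}-u_i|\ge a$, so there are at most $n\epsilon^2/a^2$ of them. If $\epsilon^2\le a^3/8$, then $|\Gamma(T)|\ge n+an/8$. By Hoeffding's inequality, $\Gamma$ takes at most $4^ne^{-a^2n/64}$ values.

*Step 3: few sets share a code.* Among the sets with a given code, let $T$ maximize $L_T$, and let $T'$ be any other. Write $v=v_T$ and $\theta=\theta_{T'}$.

The two sets agree outside $U$. For $i\in T'\setminus T$, the statements $\varsigma_i\theta_i>0$ and $\varsigma_ix_i^Tv\ge a$ are equivalent, because each says that $i$ belongs to the common code. Thus $\varsigma_i\theta_i(\varsigma_ix_i^Tv-a)\ge0$, and so
$$
\theta_ix_i^Tv\ge a\varsigma_i\theta_i\ge a^2-a|\theta_i-u_i|.
$$
Summing over $T'\setminus T$ gives
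$$
a^2|T'\setminus T|-an\epsilon\le\sum_{i\in T'}\theta_ix_i^Tv-\sum_{i\in T'\cap T}\theta_ix_i^Tv\le nL_{T'}\|v\|_1+nD\epsilon\le n(1+D)\epsilon.
$$
Hence $|T'\setminus T|\le\mu n$, where $\mu=(D+2)\epsilon/a^2$. For $\mu\le1$, at most $\sum_{j\le\mu n}\binom nj^2\le(e/\mu)^{2\mu n}$ sets share a code.

Choose $\epsilon$ so small that $\mu\le1$ and $2\mu\ln(e/\mu)\le a^2/128$. Since $\binom{2n}n\ge4^n/(2n+1)$, the failure probability is at most $2(2n+1)e^{-a^2n/128}$. Decreasing $\epsilon$ gives the stated bound and makes it trivial for $n<16/a$. ∎

***Proof.* Theorem 2.** The sets $\{x:|x^Tv|\ge a\|v\|_\Sigma\}$ are unions of two half-spaces, so they form a class of VC dimension $O(p)$. By the VC uniform law, if $p\le cn$, all their frequencies in a given training set are at least $a/2$, except with probability $Ce^{-c'n}$, where $c'>0$ depends only on $a$. A union bound over $K\le n$ training sets gives, with probability at least $1-\alpha/2$,
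$$
\|Xv\|_{(-k)}^2\ge\tfrac12a^3\|v\|_\Sigma^2\quad\text{for all }v\text{ and }k. \tag{9}
$$
Averaging gives the same bound for $\|Xv\|_n^2$.

Let $\xi_k$ be the sum of $\Sigma^{-1/2}x_iu_i$ over fold $k$. These vectors are independent and centred, with $\mathbb E\|\xi_k\|_2^2\le m\sigma^2p$. When (9) holds for training set $k$, the normal equations bound both $\|\delta_0^k\|_\Sigma$ and $\|X\delta_0^k\|_{(-k)}$ by $C\|\sum_{l\ne k}\xi_l\|_2/n$. Given that training set, $\|X\delta_0^k\|_{(k)}^2$ has mean $\|\delta_0^k\|_\Sigma^2$.

By Markov's inequality, with probability at least $1-\alpha$, (9) holds and
$$
\|\delta_0\|_\Sigma^2+Q(0)+\operatorname{avg}_k\|X\delta_0^k\|_{(-k)}^2+n^{-2}\sum_k\|\xi_k\|_2^2\le C\sigma^2p/n.
$$
Now $TE(0)=\|u\|_n^2-\operatorname{avg}_k\|X\delta_0^k\|^2_{(-k)}$ and $\langle u,X\delta_0\rangle_n\ge0$. Therefore (8) gives
$$
\Omega(0)\le C\frac{\sigma^2p}n+\frac2n\sum_k\xi_k^T\Sigma^{1/2}(\delta_0-\delta_0^k)\le C\frac{\sigma^2p}n+C\sqrt{\frac{\sigma^2p}n\,\Omega(0)}.
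$$
The last step uses Cauchy–Schwarz, (9) and (2). Thus $\Omega(0)\le C\sigma^2p/n$.

Since $CV(\hat\lambda)\le CV(0)$ and $\mathcal R_n(b_{OLS})\ge TE(0)$, inequality (3) gives $\|X(b_{CV}-b_{OLS})\|_n^2\le2\Omega(0)$. Apply (9) and the triangle inequality. ∎

***Proof.* Theorem 3.** Fix $\lambda_0\in\Lambda\cap[2\lambda_*,4\lambda_*]$. Let $D=1+\sqrt{10/\alpha}$ and take $\epsilon$ from Theorem 1.

*Step 1: the good event.* The hypothesis $r^2\le c\sigma^2$ implies $m\ge(N+\ln K)/c$. For small $c$, each of the following fails with probability at most $\alpha/5$, with the convention $0/0=0$:

* (a) $\|u\|_n^2\le5\sigma^2/\alpha$.
* (b) The conclusion of Theorem 1 holds on the full sample and on every training set.
* (c) $\sum_{\lambda\in\Lambda}\operatorname{avg}_k\langle u,X\delta_\lambda^k\rangle_{(k)}^2/\|\delta_\lambda^k\|_\Sigma^2\le5\sigma^2N/(\alpha m)$.
* (d) $\|X\delta_\lambda^k\|_{(k)}^2\ge\frac12a^3\|\delta_\lambda^k\|_\Sigma^2$ for all $k$ and all $\lambda\in\Lambda$.
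* (e) $\operatorname{avg}_k\|X\delta_{\lambda_0}^k\|_{(k)}^2/\|\delta_{\lambda_0}^k\|_\Sigma^2\le5/\alpha$.

Indeed, $\delta_\lambda^k$ is independent of fold $k$. So (a), (c) and (e) follow from A1, A3 and Markov's inequality. By A4 and Chernoff's bound, (d) fails with probability at most $KNe^{-am/8}$.

Work on the event where (a)–(e) and (6) hold. If $T$ is a training set or the full sample, then $\|u\|_T\le(D-1)\sigma$ and $\max_j|\langle X_j,u\rangle_T|\le\lambda_*$.

*Step 2: comparing norms along the Lasso path.* Let $\delta$ be the error of the Lasso on $T$ at penalty $\lambda$. We claim that
$$
\|\delta\|_\Sigma\le C\|X\delta\|_T\qquad\text{if }\lambda\ge2\lambda_*\text{ or }\|X\delta\|_T\le\epsilon\sigma. \tag{10}
$$
The KKT conditions and A2 give
$$
\|X\delta\|_T^2+\lambda\|\delta\|_1\le\langle u,X\delta\rangle_T+2\lambda\|\delta_S\|_1,\qquad\lambda_*\|\delta_S\|_1\le r\|\delta\|_\Sigma. \tag{11}
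$$
If $\lambda\ge2\lambda_*$, then $\langle u,X\delta\rangle_T\le\lambda\|\delta\|_1/2$, so $\lambda_*\|\delta\|_1\le4r\|\delta\|_\Sigma$. In this case apply (5) with $\theta=u$.

If $\lambda<2\lambda_*$ and $\|X\delta\|_T\le\epsilon\sigma$, then (11) gives $\lambda\|\delta\|_1\le D\sigma\|X\delta\|_T+4r\|\delta\|_\Sigma$. In this case apply (5) with the residual $\theta=u-X\delta$, whose score is at most $\lambda$.

In both cases
$$
\epsilon\|\delta\|_\Sigma\le(1+D)\|X\delta\|_T+4(r/\sigma)\|\delta\|_\Sigma.
$$
This proves (10) when $c\le\epsilon^2/64$.

At $\lambda_0$, (11) also gives $\|X\delta\|_T^2\le8r\|\delta\|_\Sigma$. Together with (10) and (e), this yields
$$
\|\delta_{\lambda_0}^k\|_\Sigma\le Cr,\qquad\lambda_*\|\delta_{\lambda_0}^k\|_1\le Cr^2,\qquad Q(\lambda_0)\le Cr^2. \tag{12}
$$

*Step 3: validation.* By (c), (d) and Cauchy–Schwarz, the last term of (8) is at most $Cr\sqrt{Q(\lambda)}$ in absolute value. Hence, for all $\lambda\in\Lambda$,
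$$
\tfrac12Q(\lambda)-Cr^2\le CV(\lambda)-\|u\|_n^2\le2Q(\lambda)+Cr^2. \tag{13}
$$
Comparing $\hat\lambda$ with $\lambda_0$ gives $CV(\hat\lambda)-\|u\|_n^2\le Cr^2$ and $Q(\hat\lambda)\le Cr^2$. Part 1 now follows from (d).

*Step 4: refitting.* Expanding the training error and using (6),
$$
\Omega(\lambda)\le CV(\lambda)-\|u\|_n^2+2\lambda_*\operatorname{avg}_k\|\delta_\lambda^k\|_1. \tag{14}
$$
Each $\delta_\lambda^k$ has at most $2d$ non-zero entries, so $\|\delta_\lambda^k\|_1\le\sqrt{2d/\rho}\,\|\delta_\lambda^k\|_\Sigma$. Part 1 then gives $\Omega(\hat\lambda)\le C\Delta$.

Since $\|\cdot\|_{(k)}^2\le K\|\cdot\|_n^2$, inequality (2) gives
$$
\|X\delta_\lambda\|_n^2=\operatorname{avg}_k\|X\delta_\lambda\|_{(k)}^2\le2Q(\lambda)+2\Omega(\lambda). \tag{15}
$$
Thus $\|X\delta_{\hat\lambda}\|_n^2\le C\Delta$, which is at most $\epsilon^2\sigma^2$ for small $c$. Part 2 follows from (10). ∎

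***Proof.* Theorem 4.** Use the DGP of Section 4. In this proof $c$ and $C$ depend only on $K$ and $q$, and not on $\gamma$. We choose $\gamma$ small and then $\omega\ge1/\gamma$ large. Statements about the sample hold with probability tending to one. The $o(\cdot)$ terms may depend on $\gamma$ and are uniform in $\lambda$.

Condition (7) gives $s\le n/(\omega^4\ln^2n)$, $\eta\le1$, $A=o(n)$, $p_1\to\infty$ and $p_1=o(n)$. It also gives
$$
\frac A{\sqrt n}\ge\omega\sqrt{\ln n},\qquad
\frac{\eta\sqrt n}A=\gamma\ell\sqrt s,\qquad
\ell\sqrt s+\frac{\sqrt n}A=o(\eta),\qquad
\frac{c_0n}{A\sqrt{p_1}}\to\kappa. \tag{16}
$$

*Step 0: properties of the DGP.* The matrix $\Sigma$ is diagonal with entries in $[1,1+A^2/p_2]$. Since $W$ is centred and independent of the other draws, $\mathbb E(u\mid x)=0$. As $|u|\le1$, A1–A3 hold.

For type 0, $|u|\ge1/2$ and $x^Tv$ is centred Gaussian with variance at least $\|v\|_2^2$. This gives A4. The spike part of $x^Tv$ has $q$th absolute moment at most $A^q\|v\|_q^q/p_2\le\|v\|_2^q$, which gives the moment bound.

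Since $n^2/p_2\to0$, the indices $J_i$ are distinct. Hoeffding's inequality for the $W_i$ and $\ln p=O(\ln n)$ then bound the left side of (6) by
$$
C\sqrt{(\ln n)/n}+A\eta/n_t\le3\ell=\lambda_*.
$$

Let $H=S\cup B\cup\{J_1,\dots,J_n\}$, so that $|H|\le2n$. Each type makes up at least a quarter of each training set. For an $m_1\times m_2$ standard Gaussian matrix $Z$, with probability at least $1-2e^{-t^2/2}$ all unit vectors $v$ satisfy $\big|\|Zv\|_2-\sqrt{m_1}\big|\le\sqrt{m_2}+t$ (Davidson and Szarek, 2001). Applying this conditionally on the types and the $J_i$, with a union bound over supports for the second inequality, gives
$$
\|G_H\|_{op}\le C\sqrt n,\qquad\|Gv\|_n\le C\sqrt{\ln n}\,\|v\|_2\ \text{ for all }2n\text{-sparse }v. \tag{17}
$$
It also gives $X_S^TX_S/n_t\succeq I/2$ on each training set. There, by Markov's inequality, $\|X_S^Tu\|_2/n_t=o(\ell\sqrt s)$. Finally, $\|Y\|_n+\|\zeta\|_n\le C$.

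*Step 1: spikes clip the residuals.* Let $T$ be a training set or the full sample, $n'=|T|$, and $M_T=\{J_i:i\in T,\ t_i\ne0\}$. Let $b$ solve the Lasso on $T$, either unrestricted or restricted to a set of columns containing $M_T$. Write $\delta=b-\beta$ and $\theta=Y-Xb$. Comparison with $b=0$ gives $\|\theta\|_T\le C$.

For $i\in T$ with $t_i\ne0$, put
$$
\tau_i=n'\lambda/A_i,\qquad e_i=n'\langle G_{J_i},\theta\rangle_T/A_i,
$$
and let $\psi_i$ be $u_i$ clipped to $[-\tau_i,\tau_i]$. The KKT condition for column $J_i$ and the definition of the residual read
$$
\theta_i+e_i\in\tau_i\,\partial|b_{J_i}|,\qquad(\theta_i+e_i)+A_ib_{J_i}=u_i-(G\delta)_i+e_i.
$$
So $\theta_i+e_i$ is the right side clipped at $\tau_i$, and $A_ib_{J_i}$ is the right side soft-thresholded at $\tau_i$. Both maps are 1-Lipschitz, whence
$$
|\theta_i-\psi_i|\le|(G\delta)_i|+2|e_i|,\qquad|A_ib_{J_i}-(u_i-\psi_i)|\le|(G\delta)_i|+|e_i|. \tag{18}
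$$
For type 0 set $\psi_i=u_i$ and $e_i=0$, so that the first inequality still holds. By (16) and (17),
$$
\|e\|_T\le C\sqrt n/(\gamma A)=o(\eta).
$$

Suppose now that $\lambda\le\ell/2$, and consider the contribution of each type to the mean of $\zeta_i\psi_i$.

* Type 0 contributes zero.
* For type 1, $\tau_i\le\eta/2$, so $\zeta_i\psi_i=|\zeta_i|\tau_i\operatorname{sign}(W_i)$. The contribution is $c_0n'\lambda/A$.
* Type 2 contributes a non-negative amount, because $W$ clipped at any level has non-negative mean. The amount is zero if $\lambda\ge\gamma\ell$, since then $\tau_i\ge\eta$ and $\psi_i=u_i$.

The sampling error of $\langle\zeta,\psi\rangle_T$ is $O_P(n^{-1/2})$ uniformly in $\lambda$. Indeed, this average is a combination, with coefficients bounded by one, of the six averages of $|\zeta_i|\mathbf 1\{t_i=t,W_i=w\}$. Hence, for $\lambda\le\ell/2$,
$$
\langle\zeta,\psi\rangle_T\ge c_0n'\lambda/A-o(\eta),\quad\text{with equality up to }o(\eta)\text{ if }\lambda\ge\gamma\ell. \tag{19}
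$$

*Step 2: the support lies in $H$ when $\lambda\ge\gamma\ell/16$.* Let $\theta$ be the residual of the Lasso on $T$ restricted to $H$. Given the types and the $J_i$, the columns outside $H$ are standard Gaussian and independent of $\theta$. A union bound over $j\notin H$, $\lambda\in\Lambda$ and $T$ gives
$$
|\langle X_j,\theta\rangle_T|\le C\sqrt{(\ln n)/n}<\gamma\ell/16
$$
for large $\omega$. So for $\lambda\ge\gamma\ell/16$ the restricted solution satisfies all KKT conditions, strictly outside $H$. Every unrestricted solution therefore vanishes outside $H$.

*Step 3: one penalty validates well.* Take $\lambda_0\in\Lambda\cap[\gamma\ell,2\gamma\ell]$ and a training set $T$. Consider the Lasso restricted to $S\cup M_T$. Here $|u_i-\psi_i|\le\eta$ for type 1, and $u_i=\psi_i$ for type 2. By (16)–(18),
$$
\|b_M\|_2\le\frac{\eta\sqrt n}A+\frac{4\sqrt n}{\gamma A}\big(C\|\delta\|_2+o(\eta)\big)\le2\gamma\ell\sqrt s+o(1)\|\delta\|_2.
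$$
The columns in $S$ vanish on all spiked rows. Their KKT conditions therefore give
$$
\|X_S^T(u-X_S\delta_S-G_Mb_M)\|_2/n_t\le\lambda_0\sqrt s.
$$
By Step 0, $\|\delta_S\|_2\le C(\gamma\ell\sqrt s+\|b_M\|_2)$. Combining the two bounds,
$$
\|\delta\|_2\le C\gamma\ell\sqrt s=o(\eta). \tag{20}
$$

We now check the KKT conditions for the omitted columns. By (18) and (20), $\|\theta-\psi\|_T=o(\eta)$. Since $n\lambda_0/A\ge\gamma\eta$, (16) and (19) give
$$
p_1^{-1/2}\langle\zeta,\theta\rangle_T=\big(\kappa(1-1/K)+o(1)\big)\lambda_0,\qquad\kappa(1-1/K)<1-\frac1{2K}.
$$
For $j\in B$, the vector $X_j-p_1^{-1/2}\zeta$ has i.i.d. centred Gaussian entries of variance at most one. It is independent of $\theta$, because $Y$ depends on block $B$ only through $\zeta$. Hence, for large $\omega$,
$$
\max_{j\in B}|\langle X_j,\theta\rangle_T|\le\Big(1-\frac1{2K}\Big)\lambda_0+C\sqrt{(\ln n)/n}<\lambda_0.
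$$
The columns in $M\setminus M_T$ have no spikes on $T$ and are handled as in Step 2.

Thus $b_{\lambda_0}^k$ solves the restricted problem and satisfies (20). Its active columns have no spikes on fold $k$, so (17) gives
$$
Q(\lambda_0)\le C\gamma^2s\ell^2. \tag{21}
$$

*Step 4: penalties outside $[\gamma\ell/16,\ell/2]$ validate badly.* We show that every training fit at such a penalty has $\|\delta\|_2\ge c\ell\sqrt s$.

Let $\lambda>\ell/2$. If $\|\delta\|_2<\ell\sqrt s/2$, at least $3s/4$ signal coefficients are non-zero. Their KKT conditions and Step 2 give
$$
\lambda\sqrt{3s/4}\le\|X_S^T(u-G\delta)\|_2/n_t\le o(\ell\sqrt s)+C\|\delta\|_2,
$$
as required.

Let $\lambda<\gamma\ell/16$. Type 2 rows have $\tau_i\le\eta/4$, so $|u_i-\psi_i|\ge\eta/4$. Apply the second inequality of (18) on those rows. As $\delta$ is $2n$-sparse, (17) gives
$$
\frac\eta8\le C\Big(\frac{\gamma A}{\sqrt n}+\sqrt{\ln n}\Big)\|\delta\|_2+o(\eta).
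$$
Since $\gamma A/\sqrt n\ge\sqrt{\ln n}$, we get $\|\delta\|_2\ge c\eta\sqrt n/(\gamma A)=c\ell\sqrt s$.

Event (d) in the proof of Theorem 3 fails with probability at most $Kne^{-am/8}\to0$. Hence $Q(\lambda)\ge cs\ell^2$ for all $\lambda\in\Lambda$ outside the interval.

*Step 5: the selected penalty.* Apply Hoeffding's inequality to the $W_i$ in fold $k$, conditionally on all other draws. A union bound gives, for all $k$ and $\lambda\in\Lambda$,
$$
|\langle u,X\delta_\lambda^k\rangle_{(k)}|\le C\sqrt{(\ln n)/n}\,\|X\delta_\lambda^k\|_{(k)}.
$$
By (7), (8) and (21),
$$
Q(\hat\lambda)\le C\big(Q(\lambda_0)+(\ln n)/n\big)\le C\gamma^2s\ell^2.
$$
For small $\gamma$, Step 4 forces $\hat\lambda\in[\gamma\ell/16,\ell/2]$.

*Step 6: the refit.* Let $T$ be the full sample and let $\lambda\in\Lambda$ lie in this interval. Then $\lambda\sqrt{p_1}\ge c\gamma\eta$. The KKT conditions on $B$ give $\langle\zeta,\theta\rangle_n\le\lambda\sqrt{p_1}$. In contrast, (16) and (19) give $\langle\zeta,\psi\rangle_n\ge(\kappa-o(1))\lambda\sqrt{p_1}$.

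Subtracting, and using (17), (18) and Step 2,
$$
c\gamma\eta\le\langle\zeta,\psi-\theta\rangle_n\le C\|\delta_\lambda\|_2+o(\eta).
$$
Therefore $\|b_{CV}-\beta\|_2^2\ge c\gamma^2\eta^2=c\gamma^3\ell^2\sqrt{ns}$. Since $\gamma$ depends only on $K$ and $q$, the theorem follows. ∎

***Proof.* Corollary 1.** Here $N=O(\ln n)$, so $r^2=O(s\lambda_*^2)$ and $\Delta=O(\lambda_*^2\sqrt{ns})$. If $ns\lambda_*^4\to0$, Theorem 3 applies for every $\alpha$ once $n$ is large, and Theorem 4 shows that the order is attained.

Otherwise, apply Theorem 4 with $\min\{\lambda_*,(ns)^{-1/4}\}$ in place of $\lambda_*$. This value satisfies (7), and the resulting lower bound does not tend to zero. ∎

***Proof.* Theorem 5.** Work on the event in the proof of Theorem 3. By (12)–(14),
$$
CV(\lambda_0)-\|u\|_n^2+\Omega(\lambda_0)\le Cr^2.
$$
The definition of $\tilde\lambda$ and (13) then give $\frac12Q(\tilde\lambda)+\Omega(\tilde\lambda)\le Cr^2$. Both terms are non-negative, so (15) gives $\|X\delta_{\tilde\lambda}\|_n^2\le Cr^2$. For small $c$ this is at most $\epsilon^2\sigma^2$, and (10) completes the proof. ∎

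***Proof.* Corollary 2.** For i.i.d. centred variables with bounded $q$th moment, the Fuk–Nagaev inequality (Nagaev, 1979) states that
$$
\mathrm P\Big(\Big|\sum_{i\le n}Z_i\Big|\ge t\Big)\le Cnt^{-q}+2e^{-ct^2/n}.
$$
A union bound shows that (6) holds with probability at least $1-\alpha$ for
$$
\lambda_*=C_\alpha\Big(\sqrt{\ln(np)/n}+(np)^{1/q}/n\Big).
$$
Then $\Delta\to0$ if $p=o(n^{3q/4-1})$, and $r\to0$ if $p=o(n^{q-1})$. Apply Theorems 3 and 5. For the last claim, take $s=1$ and $\lambda_*=n^{-1/4}$ in Theorem 4. ∎

## Appendix 2

**Corrected CV-Lasso algorithm**

1. Split the sample into $K$ folds and fix a grid $\Lambda$.
2. For each $\lambda\in\Lambda$ and each $k$, fit the Lasso without fold $k$.
3. Record the average validation error $CV(\lambda)$ and the average training error $TE(\lambda)$.
4. Select the penalty $\tilde\lambda$ that minimizes $2\,CV(\lambda)-TE(\lambda)$.
5. Solve (1) on the full sample at $\tilde\lambda$.

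Using $CV(\lambda)$ alone in step 4 gives the ordinary CV-Lasso.
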